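# The distribution of k consecutive inter-spike intervals of a Poisson neuron determines exactly 4k − 1 moments of a smooth firing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Poisson neuron is driven slowly, its inter-spike interval distribution is close to a mixture of exponentials. In this approximation, the distribution of intervals and the distribution of firing rates determine each other. Here we find how much of this correspondence holds exactly, for stationary rates confined to a bounded positive range. If the rate is smooth, the joint distribution of $k$ consecutive intervals determines its first $4k-1$ moments, at any stimulus speed. Every continuous property of the rate distribution that it determines is a function of these moments, even if the rate is known to have an arbitrarily low positive cutoff frequency. We also measure the remaining ambiguity. Suppose that the $j$-th derivative of the rate is bounded by $\varepsilon^j$ for $1\le j\le p$. For small $\varepsilon$, the largest Wasserstein distance between two rate distributions with identical $k$-interval statistics is then $1/[kp\ln(1/\varepsilon)]$, up to absolute constants.

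## 1 Introduction

The firing rate of a neuron fluctuates under the influence of stimuli, network rhythms and neuromodulators. Many of these signals are not recorded, so their effect must be inferred from the spikes. A common starting point is the inter-spike interval (ISI) histogram. Urdapilleta and Samengo (2009a) derived a quasi-static formula for the ISI distribution of a slowly driven Poisson neuron. The formula involves the distribution of the stimulus, but not its time course. They derived it for short intervals, and found numerically that it fitted entire histograms. A similar formula applies to the perfect integrate-and-fire neuron (Urdapilleta and Samengo 2009b).

The quasi-static formula is a Laplace transform, and can therefore be inverted. Mixture representations of this kind have been used to infer the rate distribution of cortical cells (Tsubo et al. 2012). We ask how far the formula can be improved in either direction. Which interval statistics could a corrected formula predict exactly from the rate distribution? And how well could any method recover the rate distribution from the intervals?

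Some cases are understood. The law of the entire spike train determines the law of the rate (Grandell 1976), although ambiguities appear without the Poisson assumption (Amarasingham et al. 2015). For non-redundant finite Markov models of known order, two consecutive intervals determine the law of the train (Telek and Horváth 2007). A single interval does not determine the rate distribution: a Markov on-off rate produces a mixture of two exponentials, as does a frozen rate with two levels (Kingman 1964; Kuczura 1973). That example relies on jumps. We know of no earlier answer for general smooth rates, or for general slow ones.

We work with bounded stationary rates and exactly known interval distributions. For smooth rates, we show that $k$ consecutive intervals determine precisely $4k-1$ moments (Theorem 1). A single interval thus yields three moments, and each further interval adds four. For rates with $p$ small derivatives, we bound the remaining ambiguity from above and below, with matching dependence on $k$, $p$ and the stimulus speed (Theorem 2).

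## 2 Derivation of the joint ISI distribution

Let the firing rate $\lambda(t)$ be a stationary random process with continuous paths in $I=[a,a+1]$, where $a>0$. The width of $I$ fixes the unit of time. Given $\lambda$, the spikes form a Poisson process. We write $\rho$ for the distribution of $\lambda(0)$, and $m_n$ for its $n$-th moment. If the rate is a strictly monotonic function of the present stimulus, knowing $\rho$ amounts to knowing the stimulus distribution.

The joint density of $k$ consecutive ISIs is

$$
f_k(\tau_1,\dots,\tau_k)=\frac1{m_1}\,E\Big[\lambda(t_0)\cdots\lambda(t_k)\,e^{-\int_{t_0}^{t_k}\lambda}\Big],\qquad t_i-t_{i-1}=\tau_i. \tag{1}
$$

If the rate is random but constant in time, Eq. (1) becomes

$$
f_k^{\rho}(\tau_1,\dots,\tau_k)=\frac1{m_1}\int x^{k+1}e^{-x(\tau_1+\dots+\tau_k)}\,\rho(dx). \tag{2}
$$

For $k=1$, this is the quasi-static formula in Sect. 3.1 of Urdapilleta and Samengo (2009a).

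We use three regularity conditions.

- A rate is *smooth* if it has derivatives of all orders, each bounded by a deterministic constant.
- It is *$\varepsilon$-slow of order $p$* if its paths are $C^p$ and $|\lambda^{(j)}|\le\varepsilon^j$ for $1\le j\le p$.
- It has *cutoff $\varepsilon$* if the Fourier transforms of its paths are supported in $[-\varepsilon,\varepsilon]$.

By Bernstein's inequality, a rate with cutoff $\varepsilon$ satisfies $|\lambda^{(j)}|\le\varepsilon^j/2$ for all $j\geq1$. Rates need not be ergodic unless we say so. For ergodic rates, both $f_k$ and $\rho$ are time averages over a single long recording.

We compare rate distributions with the Wasserstein distance

$$
W(\rho_+,\rho_-)=\sup\Big\{\int\psi\,d(\rho_+-\rho_-):\ \psi\text{ is 1-Lipschitz}\Big\}.
$$

For any bounded continuous random signal $\xi$, not necessarily positive or stationary, define

$$
K_j(u,v;t_1,\dots,t_j)=E\Big[\xi(t_1)\cdots\xi(t_j)\,e^{-\int_u^v\xi}\Big],\qquad u\le v,\quad t_i\in[u,v]. \tag{3}
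$$

We call two signals $\xi_+$ and $\xi_-$ *$k$-twins* if they have the same $K_0,\dots,K_{k-1}$. The corresponding expectations are written $E_+$ and $E_-$.

**Lemma 1.** *Two rates have the same $f_k$ if and only if they are $k$-twins.*

*Proof.* For $u<t_1<\dots<t_j<v$, the function $-\partial_u\partial_vK_j$ equals $m_1f_{j+1}$, evaluated at the successive gaps. Moreover, $m_1=-\partial_vK_0(0,v)|_{v=0}$. Hence twins have the same $f_k$.

Conversely, $f_k$ determines its marginals $f_1,\dots,f_{k-1}$. Since $\lambda\ge a>0$, integrating $f_{j+1}$ with the first spike in $(-\infty,u)$ and the last in $(v,\infty)$ gives $K_j/m_1$. The condition $K_0(0,0)=1$ then fixes $m_1$. ∎

By Eq. (3), twins remain twins under each of the following operations:

- adding the same constant to both;
- mixing several pairs with the same weights, which includes random time shifts;
- replacing $\xi(t)$ by $\varphi'(t)\,\xi(\varphi(t))$, with $\varphi$ smooth and non-decreasing;
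- concatenating independent segments of twins, since $K_j$ then factorizes over the segments.

## 3 The exact relation between intervals and rates

We say that $f_k$ *determines* a quantity within a class of rates if any two members of the class with the same $f_k$ give it the same value.

**Theorem 1.** *Fix integers $k,p\ge1$ and any $\varepsilon>0$. Let $\Theta$ be a real function of probability distributions on $I$, continuous with respect to $W$. Consider any one of the following classes:*

*(A) all smooth rates;*

*(B) the rates with cutoff $\varepsilon$;*

*(C) the smooth ergodic rates that are $\varepsilon$-slow of order $p$.*

*Within that class, $f_k$ determines $\Theta(\rho)$ if and only if $\Theta(\rho)$ is a function of $m_1,\dots,m_{4k-1}$.*

The theorem limits every possible correction of the quasi-static formula. Let $S$ be a statistic of $f_k$ that is continuous in the $L^1$ norm. Suppose that some formula involving only $\rho$ predicts $S$ exactly, for all rates with cutoff $\varepsilon$. Constant rates show that this formula must be $\Theta(\rho)=S(f_k^\rho)$, which is continuous. By Theorem 1, it depends only on the first $4k-1$ moments. For the ordinary ISI histogram, it depends only on the mean, variance and skewness of the rate.

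We prove the "if" part in Sect. 3.1, and the "only if" part in Sects. 3.3 and 3.4.

### 3.1 The moments of order smaller than 4k

Classes B and C are contained in class A, so it suffices to consider smooth $k$-twins. We need the following consequence of a result of Feigin and Stoyanovsky (1994); see also Feigin et al. (2002, Theorem 4.2). The same polynomials describe the quantum Hall states of Read and Rezayi (1999). A short proof is given in the Appendix.

**Lemma 2.** *Let $P\ne0$ be a symmetric polynomial in $d\ge k$ variables that vanishes whenever $d-k+1$ of them coincide. Then $d+\deg P\ge4k$.*

Consider the differences between the correlation functions of the two rates,

$$
C_d(t_1,\dots,t_d)=(E_+-E_-)\big[\lambda(t_1)\cdots\lambda(t_d)\big],\qquad C_0=0 .
$$

Let $C_{d,e}$ be the homogeneous term of degree $e$ in the Taylor expansion of $C_d$ at the origin. It is a symmetric polynomial. Stationarity gives $(\partial_1+\dots+\partial_d)C_d=0$, so each $C_{d,e}$ is invariant under a common shift of its variables.

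Take $j<k$ and $\mathbf t\in[0,1]^j$. The twins have the same $K_j(0,\tau;\tau\mathbf t)$, so expanding the exponential gives

$$
\sum_{d\ge j}\frac{(-\tau)^{d-j}}{(d-j)!}\int_{[0,1]^{d-j}}C_d(\tau\mathbf t,\tau\mathbf s)\,d\mathbf s=0 .
$$

For $n\ge j$, the terms with $d>n$ add up to $O(\tau^{n-j+1})$, because $|C_d|\le(a+1)^d$. The Taylor coefficient of $\tau^{n-j}$ therefore yields

$$
\sum_{d=j}^{n}\frac{(-1)^{d-j}}{(d-j)!}\int_{[0,1]^{d-j}}C_{d,n-d}(\mathbf t,\mathbf s)\,d\mathbf s=0 . \tag{4}
$$

This is a polynomial identity in $\mathbf t$.

Suppose that the $n$-th moments of the twins differ, so that $C_{n,0}\ne0$. Let $d$ be the smallest index for which $P=C_{d,n-d}$ is not zero, and use Eq. (4) with $j=\min(d,k-1)$. The terms with a larger index have degree less than $n-d$. In the term containing $P$, the part of degree $n-d$ in $\mathbf t$ comes only from monomials free of $\mathbf s$. Hence

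$$
P(t_1,\dots,t_j,0,\dots,0)=0 .
$$

If $d\le k-1$, this says that $P=0$, a contradiction. Thus $d\ge k$, and $P$ vanishes when its last $d-k+1$ variables are zero. By shift invariance and symmetry, it vanishes whenever any $d-k+1$ variables coincide. Lemma 2 gives $n=d+\deg P\ge4k$. Smooth twins therefore share their first $4k-1$ moments.

### 3.2 Application to one and two intervals

For a single interval the calculation is elementary. The mean ISI is $1/m_1$, and Eq. (1) gives

$$
m_1f_1(0)=m_2,\qquad -m_1f_1'(0)=m_3,\qquad m_1f_1''(0)=m_4-E[\lambda'^2].
$$

The speed of the stimulus first appears together with the fourth moment.

For two intervals, put $s_{ij}=\tfrac12(-1)^{i+j}m_1(\partial_1^i\partial_2^j+\partial_1^j\partial_2^i)f_2(0,0)$. Write $A_n=E[\lambda^n\lambda'^2]$ and $A_*=E[\lambda\lambda''^2]$. Time derivatives have zero mean, so we obtain $s_{01}=m_4$ and

$$
\begin{aligned}
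&s_{11}=m_5-A_1,&&s_{02}=m_5-2A_1,\\
&s_{12}=m_6-6A_2,&&s_{03}=m_6-9A_2,\\
&s_{22}=m_7-17A_3+A_*,&&s_{13}=m_7-19A_3+A_*,\qquad s_{04}=m_7-25A_3+2A_*.
\end{aligned}
$$

All the speed-dependent terms can be eliminated:

$$
m_5=2s_{11}-s_{02},\qquad m_6=3s_{12}-2s_{03},\qquad m_7=\tfrac12\,(13s_{22}-9s_{13}-2s_{04}).
$$

### 3.3 The moment of order 4k

We now construct twins whose $4k$-th moments differ. The polynomial

$$
Q(\mathbf q)=q_1^4+3q_2^2-4q_1q_3
$$

satisfies

$$
Q(y-z,\ y^2-z^2,\ y^3-z^3)=0 \tag{5}
$$

for all $y,z$, because $(y-z)^2+3(y+z)^2=4(y^2+yz+z^2)$. Equation (5) is familiar as the dispersion relation of the Kadomtsev–Petviashvili equation (Miwa et al. 2000).

Take a smooth, compactly supported probability density $g$ on $\mathbb R^3$, with Laplace transform $\hat g$. The function $Q(\nabla)^kg$ has Laplace transform $Q^k\hat g$. It is therefore not identically zero, and its integral vanishes. Its positive and negative parts have the same mass $Z>0$. Dividing them by $Z$, we obtain two probability densities for a vector $\mathbf x$, with

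$$
(E_+-E_-)\,e^{-\mathbf x\cdot\mathbf q}=Z^{-1}Q(\mathbf q)^k\,\hat g(\mathbf q). \tag{6}
$$

Define the signal

$$
\xi(t)=\mathbf x\cdot\mathbf w(t),\qquad \mathbf w(t)=\frac{d}{dt}\big(\sin t,\ \sin^2t,\ \sin^3t\big).
$$

Then $\int_u^v\xi=\mathbf x\cdot\mathbf q$, with $q_i=\sin^iv-\sin^iu$. By Eq. (5), $Q$ vanishes at this point. The difference between the two values of $K_j$ is a $j$-th directional derivative of Eq. (6) at $\mathbf q$, so it vanishes for $j<k$. The two signals are $k$-twins.

On the other hand, $Q(z\mathbf w(t))=z^4\cos^4t$. Substituting $\mathbf q=z\mathbf w(t)$ in Eq. (6) and expanding in $z$ gives

$$
(E_+-E_-)\,\xi(t)^n=\begin{cases}0,&n<4k,\\ (4k)!\,Z^{-1}\cos^{4k}t,&n=4k.\end{cases} \tag{7}
$$

A uniformly distributed phase makes both signals stationary. We call the results $\xi_\pm$, and put $\xi_\pm^\delta(t)=\delta\,\xi_\pm(\delta t)$. These are stationary $k$-twins with amplitude $O(\delta)$ and cutoff $3\delta$.

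Let $\nu_\delta$ be the difference between their one-time distributions. By Eq. (7), its moments of order less than $4k$ vanish. Its $4k$-th moment is $(4k)!\,\kappa\,\delta^{4k}$, for a constant $\kappa>0$. Thus, for all small $\delta$, the rates $a+\frac12+\xi_\pm^\delta$ have identical $f_k$ and different $m_{4k}$.

Each path consists of a constant and three harmonics. Any linear neuron whose filter has non-zero area produces these rates exactly from suitable periodic stimuli, provided that $\delta$ is small.

### 3.4 Other properties of the rate distribution

Suppose that $f_k$ determines $\Theta$ within class B. Let $\rho$ and $\tilde\rho$ share their first $4k-1$ moments. We show that $\Theta(\rho)=\Theta(\tilde\rho)$ by linking them through chains of twins.

Contract both distributions slightly towards the center of $I$, convolve them with the same narrow smooth density, and mix each with the same small amount of the uniform distribution on $I$. These steps preserve the equality of the moments. By continuity of $\Theta$, we may thus assume that both distributions have densities bounded away from zero on $I$, with a smooth difference compactly supported in its interior. The moments of this difference vanish from order $0$ to order $4k-1$. Integrating $4k$ times, we get

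$$
\tilde\rho-\rho=\psi^{(4k)},
$$

with $\psi$ smooth and compactly supported in the interior of $I$. We may assume that $\psi\neq0$.

Taylor's formula gives $\psi*\nu_\delta=\kappa\delta^{4k}\psi^{(4k)}+O(\delta^{4k+1})$, uniformly. Hence

$$
\rho_\delta=\rho+\frac{\psi*\nu_\delta}{\kappa\,\delta^{4k}}\ \longrightarrow\ \tilde\rho
$$

uniformly as $\delta\to0$. Fix a small $\delta\le\varepsilon/3$. Then $\rho_\delta$ is a probability density on $I$, bounded away from zero.

Draw a level $c$ with density $|\psi|/\|\psi\|_1$. Form the pair $(c+\xi_+^\delta,\ c+\xi_-^\delta)$ if $\psi(c)>0$, and the reversed pair otherwise. For small $\delta$, the resulting mixtures are twins in class B. Their rate distributions have bounded densities $\alpha_\pm$, with $\alpha_+-\alpha_-=\psi*\nu_\delta/\|\psi\|_1$.

Divide the segment from $\rho$ to $\rho_\delta$ into $N$ equal steps,

$$
\rho^{(i+1)}=\rho^{(i)}+\eta\,(\alpha_+-\alpha_-),\qquad \eta=O(1/N).
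$$

For large $N$, we have $\eta<1$ and $\rho^{(i)}\ge\eta\alpha_-$ for every $i$. With probability $\eta$, use the twins just constructed. Otherwise use a constant rate with density $(\rho^{(i)}-\eta\alpha_-)/(1-\eta)$. This yields twins in class B with rate distributions $\rho^{(i+1)}$ and $\rho^{(i)}$. Hence $\Theta$ is constant along the chain, and $\Theta(\rho)=\Theta(\rho_\delta)$. Letting $\delta\to0$ settles class B, and therefore also class A.

For class C we use the following construction, proved in the Appendix.

**Lemma 3.** *Given $p$ and $0<\theta<1$, there is a constant $C_*$ with the following property. Let $T=C_*/\varepsilon$, and let $\xi_\pm$ be $k$-twins on $[0,T]$ with $C^p$ paths. Assume that the constant $c$ and the signals $c+\xi_\pm$ lie in $I$, and that $|\xi_\pm^{(j)}|\le\varepsilon^j/2$ for $1\le j\le p$.*

*Then there are ergodic $k$-twin rates $\lambda_\pm$ that are $\varepsilon$-slow of order $p$, and smooth if $\xi_\pm$ are smooth. With probability $1-\theta$, the value $\lambda_\pm(0)$ is a copy of $c+\xi_\pm(s)$, taken at an independent random time $s$.*

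By Bernstein's inequality, Lemma 3 applies to any twins in class B, with $c=a+\frac12$. It produces twins in class C whose rate distributions are within distance $\theta$ of the original ones. Letting $\theta\to0$, a continuous $\Theta$ that is determined within class C is also determined within class B. This completes the proof of Theorem 1. ∎

## 4 The resolution of the ISI distribution for slow stimuli

For an $\varepsilon$-slow rate, $|\lambda(t)-\lambda(0)|\le\varepsilon|t|$, so Eqs. (1) and (2) differ by $O(\varepsilon)$ in the $L^1$ norm. One might hope that the exact $f_k$ locates $\rho$ with a similar accuracy. Define

$$
\Delta_{k,p}(\varepsilon)=\sup W(\rho_+,\rho_-),
$$

where the supremum runs over pairs of rates that are $\varepsilon$-slow of order $p$ and have the same $f_k$. Any method of recovering $\rho$ from $f_k$ has a worst-case error of at least $\Delta_{k,p}/2$. Choosing any slow rate compatible with $f_k$ gives an error of at most $\Delta_{k,p}$.

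**Theorem 2.** *For all integers $k,p\ge1$ there is $\varepsilon_0(k,p)>0$ such that, for $0<\varepsilon<\varepsilon_0$,*

$$
\frac{1}{100\,kp\ln(1/\varepsilon)}\ \le\ \Delta_{k,p}(\varepsilon)\ \le\ \frac{51}{kp\ln(1/\varepsilon)} .
$$

*The lower bound also holds if both rates are required to be ergodic.*

The inversion of noisy Laplace transforms is known to be severely ill-conditioned (McWhirter and Pike 1978; Epstein and Schotland 2008). In Theorem 2 there is no noise, since the two interval distributions coincide exactly.

Below, $M=kp\ln(1/\varepsilon)$, $\varepsilon$ is small, and implied constants may depend on $k$ and $p$.

### 4.1 Derivation of the upper bound

Subtract $a$ from both rates, to obtain twins $\xi_\pm$ with values in $[0,1]$. Let $D(y)=(E_+-E_-)e^{-iy\xi(0)}$. We first note that, for $Y>0$,

$$
W(\rho_+,\rho_-)\le\frac{\pi}{Y}+O\Big(\sum_{1\le j\le Y/\pi}\frac{|D(\pi j)|}{j}\Big). \tag{8}
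$$

Indeed, extend a 1-Lipschitz function on $[0,1]$ evenly, with period 2. By Favard's theorem (DeVore and Lorentz 1993, Chap. 7), it lies within $\pi/(2Y)$ of a trigonometric polynomial with frequencies $|\pi j|\le Y$. The Fourier coefficients of the function are $O(1/|j|)$, and those of the polynomial differ from them by at most $\pi/(2Y)$. Integrating the polynomial against the two distributions gives Eq. (8).

To bound $D$, define

$$
J(z)=\sum_{j=0}^{p-1}\frac{\xi^{(j)}(0)\,z^{j+1}}{(j+1)!},\qquad H(z)=(E_+-E_-)\,e^{-J(z)} .
$$

The function $H$ is entire. For $|z|\le M$ we have $J(z)=z\xi(0)+O(\varepsilon M^2)$. Hence

$$
|H(z)|\le3e^{M}\quad(|z|\le M),\qquad H(iy)=D(y)+O(\varepsilon M^2)\quad(-M\le y\le M). \tag{9}
$$

For $0\le\tau\le M$, put $R=\int_0^\tau\xi-J(\tau)$. Taylor's formula gives $|R|\le\varepsilon^pM^{p+1}\le1$, so

$$
e^{-J(\tau)}=e^{-\int_0^\tau\xi}\sum_{j<k}\frac{R^j}{j!}+O(|R|^k).
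$$

Riemann sums and difference quotients express $R$ as a bounded limit of linear combinations of values of $\xi$ in $[0,\tau]$. The expectation of $R^je^{-\int_0^\tau\xi}$ is therefore fixed by $K_j$, and agrees for the twins when $j<k$. It follows that

$$
|H(\tau)|=O\big(\varepsilon^{kp}M^{k(p+1)}\big)\le e^{-M+O(\ln M)},\qquad0\le\tau\le M. \tag{10}
$$

We carry this bound to the imaginary axis with the classical two-constants argument. The function $\ln|H(M\zeta^2)|$ is subharmonic in the upper half of the unit disc. Equation (10) bounds it on the diameter, and Eq. (9) on the arc. The bounded harmonic function

$$
\Omega(\zeta)=\frac2\pi\arg\frac{1+\zeta}{1-\zeta}
$$

equals 0 on the diameter and 1 on the arc. For $|\zeta|\le\frac14$, it is at most $\frac2\pi\ln\frac53<\frac13$. At these points the maximum principle gives

$$
\ln|H(M\zeta^2)|\le-M+2M\,\Omega(\zeta)+O(\ln M)\le-\frac M3+O(\ln M).
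$$

Together with Eq. (9), this implies $D(y)=O(\varepsilon^{1/4})$ for $|y|\le M/16$. Taking $Y=M/16$ in Eq. (8),

$$
W(\rho_+,\rho_-)\le\frac{16\pi}{M}+O(\varepsilon^{1/4}\ln M)\le\frac{51}{M}.
$$

### 4.2 An example for the lower bound

We start with two sets of interleaved firing levels whose interval statistics are nearly equal. A faint ripple then cancels the discrepancy exactly. Let $T=C_*/\varepsilon$ be given by Lemma 3 with $\theta=1/5$, and set

$$
n=\big\lceil(4p+11)\log_2(1/\varepsilon)\big\rceil,\qquad h=\frac1{2nk}.
$$

**The levels.** Let $B$ be the signed measure that gives weight $(-1)^l2^{-n}\binom nl$ to the level $X=lh$, for $0\le l\le n$. This is the usual binomial device for matching moments. Its total variation is 1, and

$$
G(\tau)=\int e^{-X\tau}\,dB=2^{-n}(1-e^{-h\tau})^n .
$$

By Leibniz' rule, $|G^{(i)}|\le2^{-n}(nh)^i\le2^{-n}$ for $\tau\geq0$. Moreover, $G$ has a zero of order $n>2p+8$ at the origin.

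Multiply $G$ by a fixed smooth function of $\tau/T$ that equals 1 on $[0,1]$ and vanishes near 2. Extend the product evenly, with period $4T$. The extension vanishes at 0 and has $2p+8$ continuous derivatives, all of size $O(2^{-n})$. Its cosine series gives

$$
G(\tau)=\sum_{j\ge1}\gamma_j(1-\cos\omega_j\tau)\quad(0\le\tau\le T),\qquad \omega_j=\frac{\pi j}{2T},\quad \gamma_j=O\big(2^{-n}(\varepsilon j)^{-2p-8}\big). \tag{11}
$$

**The ripple.** Let

$$
\Psi(t)=\sum_{j\ge1}\beta_j\,(U_j\cos\omega_jt+V_j\sin\omega_jt),\qquad\beta_j=\varepsilon^{p+1}j^{-p-3}.
$$

The pairs $(U_j,V_j)$ are independent, with a fixed smooth density on the plane supported in the unit disc. Since $\omega_j\le j$, the function $\Psi$ is $C^{p+1}$, and

$$
|\Psi^{(i)}|\le2\varepsilon^{p+1},\qquad 0\le i\le p+1. \tag{12}
$$

Let $\Pi$ be the joint law of the pairs. Let $\Pi_j$ be the signed measure obtained from $\Pi$ by replacing the density of the $j$-th pair with its Laplacian. The total variation of $\Pi_j$ is a fixed constant. Two integrations by parts give

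$$
\int e^{\Psi(u)-\Psi(v)}\,d\Pi_j=2\beta_j^2\,[1-\cos\omega_j(v-u)]\int e^{\Psi(u)-\Psi(v)}\,d\Pi . \tag{13}
$$

**The cancellation.** Consider the signal $\xi=X+\Psi'$, and the following signed measure on its parameters:

$$
\sigma=B\otimes\Pi-\delta_0\otimes\sum_{j\ge1}\frac{\gamma_j}{2\beta_j^2}\,\Pi_j .
$$

Here $\delta_0$ is the unit mass at $X=0$. By the choice of $n$, the second term has total variation

$$
O\Big(2^{-n}\varepsilon^{-4p-10}\sum_jj^{-2}\Big)=O(\varepsilon).
$$

Equations (11) and (13) give

$$
\int e^{-\int_u^v\xi}\,d\sigma=0,\qquad0\le u\le v\le T. \tag{14}
$$

Taking $u=v$ shows that $\sigma$ has total mass zero.

**From one interval to $k$ intervals.** This step adapts the standard parity construction of variables with limited independence. Consider the sum $\xi_1+\dots+\xi_k$ under the product measure $\sigma^{\otimes k}$. Insert it in Eq. (3) and expand the product. If $j<k$, every term has an index $l$ for which $\xi_l$ appears only in the exponential. That term vanishes by Eq. (14).

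The positive and negative parts of $\sigma^{\otimes k}$ have equal masses. After normalization, they therefore define $k$-twins $\xi_\pm$ on $[0,T]$.

The measure $\sigma^{\otimes k}$ differs from $(B\otimes\Pi)^{\otimes k}$ by $O(\varepsilon)$ in total variation. The latter is positive where $X_1+\dots+X_k$ is an even multiple of $h$, and negative where it is an odd multiple. Each part has mass $\frac12$. Thus, with probability $1-O(\varepsilon)$, the signal $\xi_+$ stays within $2k\varepsilon^{p+1}$ of an even multiple of $h$. The same holds for $\xi_-$ and the odd multiples.

The summed levels lie in $[0,\frac12]$. By Eq. (12), Lemma 3 applies with $c=a+\frac14$, and yields ergodic twins that are $\varepsilon$-slow of order $p$. Test their rate distributions with $\psi(x)=\operatorname{dist}(x-c,\,2h\mathbb Z)$, which is 1-Lipschitz with values in $[0,h]$. We find

$$
W(\rho_+,\rho_-)\ge\frac45h-\frac15h-O(\varepsilon)\ge\frac h2=\frac1{4nk}.
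$$

Finally, $4nk\le60M/\ln2+4k\le100M$. This completes the proof of Theorem 2. ∎

### 4.3 Stimuli with a cutoff frequency

The ripple in Sect. 4.2 is of size $\varepsilon^{p+1}$, but it contains frequencies above $\varepsilon$. Such frequencies are necessary for the logarithmic lower bound.

To see this, let the twins have cutoff $\varepsilon$. By Bernstein's inequality, $K_0(-\tau/2,\tau/2)$ extends to an entire function of $\tau$, which is the same for both. For $\tau=iy$ and $|y|\le\varepsilon^{-1/2}$, the integral in its exponent is $iy\xi(0)+O(\varepsilon^2|y|^3)$. Hence $D(y)=O(\varepsilon^2|y|^3)$, and Eq. (8) with $Y=\varepsilon^{-1/2}$ gives $W=O(\sqrt\varepsilon)$.

The example of Sect. 3.3 gives a lower bound proportional to $\varepsilon$. We have not determined the exact order of the ambiguity in this class.

## 5 Conclusions

In the quasi-static approximation, the interval distribution and the rate distribution of a Poisson neuron contain the same information. For bounded smooth stationary rates, we found that the part of this correspondence that holds exactly consists of $4k-1$ moments, where $k$ is the number of consecutive intervals observed. These moments are determined at every stimulus speed. Slowing the stimulus by any finite factor adds no further continuous property to the list.

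Some smoothness is needed for this count. Consider a rate that switches between $c\pm\eta$ as a symmetric Markov chain with switching rate $\gamma$. Its third central moment is zero, whereas that of the frozen rate with the same ISI distribution is $2\gamma\eta^2$. Smoothness holds automatically when a bounded stimulus passes through a smooth filter of finite duration and a smooth non-linearity.

Slowness does improve the approximate recovery of the rate distribution. If it is imposed on finitely many derivatives, however, the worst-case improvement is only logarithmic, even with unlimited data. Up to the constants in Theorem 2, doubling the number of consecutive intervals gains as much as replacing $\varepsilon$ by $\varepsilon^2$. A good fit of the quasi-static formula therefore does not by itself establish the fine structure of the fitted rate distribution. That requires stronger assumptions on the stimulus, such as a strict cutoff frequency, or further statistics of the spike train.

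## 6 Appendix

**Proof of Lemma 2.** Put $r=d-k$. If $r=0$, the hypothesis forces $P=0$, so $r\ge1$. Among the monomials $t_1^{\mu_1}\cdots t_d^{\mu_d}$ that occur in $P$, choose one with the largest $\sum_i\mu_i^2$. By symmetry we may assume $\mu_1\ge\dots\ge\mu_d$. We claim that

$$
\mu_i\ge\mu_{i+r}+2,\qquad1\le i\le k. \tag{15}
$$

This is the difference condition of Feigin and Stoyanovsky (1994).

Suppose that it fails for some $i$. Then the exponents in the block $i,\dots,i+r$ differ by at most 1. Set the $r+1$ variables of this block equal to $t$, so that $P$ becomes zero. Consider the coefficient of

$$
t^{\mu_i+\dots+\mu_{i+r}}\prod_{l\notin\{i,\dots,i+r\}}t_l^{\mu_l}.
$$

It is the sum of the coefficients of all monomials of $P$ that agree with $\mu$ outside the block and have the same total degree inside it.

Among integer vectors with a given sum, the sum of squares is smallest precisely when the entries differ by at most 1, and all such vectors are permutations of each other. By the choice of $\mu$, only permutations of its block can contribute. By symmetry, they all have the same non-zero coefficient, so their sum cannot vanish. This contradiction proves Eq. (15).

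It follows that $\mu_i\ge2$ for $i\le k$, and $\mu_i\ge4$ for $i\le k-r$. Therefore

$$
d+\deg P\ \ge\ (k+r)+2k+2\max(k-r,0)\ =\ 4k+|k-r|\ \ge\ 4k. \qquad∎
$$

**Proof of Lemma 3.** Choose a smooth function $\chi:[0,1]\to[0,1]$ that vanishes near both ends and equals 1 on an interval of length $1-\theta$. For $0\le t\le T$, set

$$
\varphi(t)=\int_0^t\chi(s/T)\,ds,\qquad\lambda_\pm(t)=c+\varphi'(t)\,\xi_\pm(\varphi(t)).
$$

These segments are $k$-twins. They lie in $I$ by convexity, and equal $c$ near both ends.

For $1\le j\le p$, their $j$-th derivative is $(\varphi')^{j+1}\xi_\pm^{(j)}(\varphi)$ plus terms bounded by constant multiples of $T^{-(j-i)}\sup|\xi_\pm^{(i)}|$, with $0\le i<j$. The constants depend only on $p$ and $\chi$. Since $|\xi_\pm|\le1$ and $T=C_*/\varepsilon$, the extra terms add up to at most $\varepsilon^j/2$ when $C_*$ is large. Thus $|\lambda_\pm^{(j)}|\le\varepsilon^j$.

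Concatenate independent copies of the segments along the whole line, and apply a shift uniformly distributed in $[0,T]$. The resulting rates are stationary twins, and the junctions do not affect their regularity. They are ergodic, because each is a function of the constant-height suspension flow over an independent, identically distributed sequence. With probability $1-\theta$, the origin falls in the chosen interval on which $\varphi'=1$. This gives the last assertion. ∎
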